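\documentclass[aps,pra,groupedaddress]{revtex4}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{coro}[teo]{Corollary}
\newtheorem{defi}[teo]{Definition}

\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{\vert#1\rangle}
\newcommand{\bra}[1]{\langle#1\vert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Polynomial complexity of damped $R\rho R$ iterations in maximum-likelihood quantum tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
\noindent In this paper we move the line search of the diluted $R\rho R$ algorithm \cite{rehacek2007,goncalves2014} from its curved path to the chord of that path. Each iterate is then a convex combination of the previous one and its $R\rho R$ update. We prove that, for every data set and every positive definite starting point, the log-likelihood comes within $\eps$ of its maximum after a number of iterations polynomial in the dimension, the sample size and $1/\eps$. The estimate may have any rank, and no regularization or random perturbation is used. \\
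\\
\noindent PACS number(s): 03.65.Wj
\end{abstract}
\maketitle

\section{Introduction}

Quantum state tomography reconstructs a density matrix from measurements on many copies of a system. A standard estimator is the maximum likelihood (ML) estimate \cite{hradil1997}, and a popular way to compute it is the $R\rho R$ algorithm \cite{hradil2004,lvovsky2004}. This algorithm multiplies the current matrix $\rho$ on both sides by the gradient $R$ of the log-likelihood and then normalizes the trace. It needs only matrix products, and its iterates are automatically states.

The $R\rho R$ algorithm can cycle. \v{R}eh\'a\v{c}ek, Hradil, Knill and Lvovsky \cite{rehacek2007} therefore replaced $R$ by the diluted operator $I+tR$, with $t$ found by an exact line search. Gon\c{c}alves, Gomes-Ruggiero and Lavor \cite{goncalves2014} replaced the exact search by an Armijo rule. These analyses lead to limit points satisfying $R\rho=\rho$. Oberender \cite{oberender2025} showed that a singular solution of this equation need not be an ML estimate.

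The same analyses give no bound on the number of iterations. Lin, Cheng and Li \cite{lin2021} pointed this out, and obtained the bound $(\log d)/\eps$ in dimension $d$ for a different method, which computes matrix logarithms and exponentials. Two relatives of the $R\rho R$ algorithm have been studied recently. The iterated Petz map increases the likelihood, but it can approach a nonoptimal boundary state \cite{murk2026}. The Reimpell--Werner iteration, which applies to linear objectives, converges to an optimum, with a rate that holds asymptotically for each fixed problem \cite{ru2026}.

Our question comes from the geometric picture in \cite{goncalves2014}. There the diluted updates form an arc from $\rho$ to the $R\rho R$ update $\tilde\rho$. The chord $\tilde D=\tilde\rho-\rho$ is shown to be a feasible ascent direction, and it serves as one of two ingredients in the description of the arc. \emph{What happens if the line search is carried out on the chord itself?} Damping a fixed point iteration in this way is a classical device \cite{mann1953}, and it is applied to the Petz map in \cite{murk2026}, but we know of no analysis of it for $R\rho R$.

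We show that the damped iteration has polynomial complexity. Suppose that the data come from $N$ copies and that $\eps\le 1/N$. Starting from the maximally mixed state, the log-likelihood per copy is within $\eps$ of its maximum after
$$
O\!\left(N\,d^{15}\,\eps^{-16}\right)
$$
iterations, up to logarithmic factors (Theorem \ref{mainteo}). Nothing is assumed about the measurement or about the rank of the estimate. The exponents are large, and the bound does not compete with that of \cite{lin2021} for their method. Its content is that the $R\rho R$ update, with an ordinary line search, gets past all nonoptimal fixed points in polynomially many steps. To our knowledge, no polynomial bound was known for $R\rho R$ under any stepsize rule.

Section \ref{setting} recalls the $R\rho R$ iterations and defines the damped one. Section \ref{growth} proves a growth theorem for products of damped steps, independently of tomography. Section \ref{main} derives the complexity bound from it. Section \ref{examples} compares the chord with the arc on three examples, and Section \ref{final} concludes.

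\section{Diluted and damped $R\rho R$ iterations}\label{setting}

Let ${\cal S}$ be the set of $d\times d$ density matrices, $d\ge2$. Let $E_1,E_2,\dots$ be the finitely many POVM elements that were observed. They are nonzero, and their frequencies satisfy
$$
\sum_i f_i=1,\qquad f_i\ge 1/N .
$$
This is the only property of $N$ that we use. With $p_i(\rho)=\tr(E_i\rho)$, an ML estimate maximizes the concave function
$$
F(\rho)=\sum_i f_i\log p_i(\rho)
$$
over ${\cal S}$. We write $F^*$ for the maximum. Wherever $F$ is finite, its gradient is
$$
R(\rho)=\sum_i\frac{f_i}{p_i(\rho)}E_i\succeq0,\qquad\text{and}\qquad \tr(R(\rho)\rho)=1 .
$$
By concavity, a state $\sigma$ is an ML estimate if and only if $R(\sigma)\preceq I$.

Write $R=R(\rho)$ and $r=\tr(R\rho R)$. As in \cite{goncalves2014}, the $R\rho R$ update, its direction and the diluted update are
$$
\tilde\rho=\frac{R\rho R}{r},\qquad \tilde D=\tilde\rho-\rho,\qquad
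G_t(\rho)=\frac{(I+tR)\rho(I+tR)}{\tr[(I+tR)\rho(I+tR)]}.
$$
As $t$ runs from $0$ to $\infty$, the point $G_t(\rho)$ describes an arc from $\rho$ to $\tilde\rho$. The \emph{damped $R\rho R$ iteration} moves along its chord:
\begin{equation}\label{damped}
\rho^{k+1}=(1-a_k)\rho^k+a_k\tilde\rho^k,\qquad 0<a_k\le \tfrac12 .
\end{equation}
On the chord $F$ is concave and each $p_i$ is affine. Once the numbers $p_i(\tilde\rho)$ are known, the line search needs no further matrix operations.

Before normalization, the chord and the arc are related by the identity
$$
(1-a)\rho+aR\rho R=A\rho A+a(1-a)(R-I)\rho(R-I),\qquad A=(1-a)I+aR .
$$
The first term on the right is a diluted step with $t=a/(1-a)$, and the other is of second order in $R-I$. However, a diluted step is a single congruence, whereas a damped step is a mixture of two. Our proof depends on this difference.

The difficulty in bounding the number of iterations is the following. When $\rho^k$ arrives near a nonoptimal fixed point, the component needed to leave it may be exponentially small in $k$. Waiting for that component to grow can multiply the elapsed time by a constant, and this might happen many times. Such a mechanism makes gradient descent exponentially slow on some nonconvex functions \cite{du2017}, and the usual remedy is a random perturbation \cite{jin2017}.

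We shall not follow the individual escapes. Instead we show that, while the likelihood remains suboptimal, the gradients change slowly and have a positive bias along one fixed state. If this lasted too long, the iterates would grow exponentially, although their trace is one. Comparing growth with the unit trace is also the basis of the analysis in \cite{lin2021}. There the growth follows from the additive update of $\log\rho$, which is not available here.

\section{Growth theory for products of damped steps}\label{growth}

We write $\norm{\cdot}$ for the operator norm and $\norm{\cdot}_2$ for the Frobenius norm. The latter makes the complex $d\times d$ matrices a Hilbert space of dimension $d^2$, on which a matrix acts by left multiplication. For a projector $P$ we put $P^\perp=I-P$. We fix $\alpha\in(0,1/2]$, and $c_1,c_2,\ldots\ge1$ denote constants that depend only on $\alpha$.

Let $R_0,\dots,R_{M-1}$ be arbitrary positive semidefinite matrices, with $M\ge d^2$, and let $a_j\in[\alpha,1/2]$. Define
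$$
\Phi_j(X)=(1-a_j)X+a_jR_jXR_j,\qquad A_j=(1-a_j)I+a_jR_j,\qquad C_j=I-2(I+R_j)^{-1}.
$$
The Cayley transform $C_j$ has its spectrum in $[-1,1)$. Working with it spares us any bound on $\norm{R_j}$.

The composition $\Psi_j=\Phi_{j-1}\circ\dots\circ\Phi_0$ expands as $\Psi_j(X)=\sum_l W_lXW_l^\dagger$. Here the $2^j$ matrices $W_l$ are the ordered products with one factor, $\sqrt{1-a_i}\,I$ or $\sqrt{a_i}\,R_i$, for each $i<j$. Let ${\cal V}_j$ be their linear span, so that $\mathbb{C}I={\cal V}_0\subset{\cal V}_1\subset\cdots$.

\begin{defi}
The cost of a matrix $K\in{\cal V}_j$ is
$$
q_j(K)=\min\Big\{\sum_l|\zeta_l|^2\ :\ K=\sum_l\zeta_lW_l\Big\}.
$$
\end{defi}

The cost is a positive definite Hermitian form on ${\cal V}_j$. The first lemma says that $\Psi_j$ dominates every congruence of small cost.

\begin{lema}\label{lemcost}
For $K,U,V\in{\cal V}_j$ and $X\succeq0$,
\begin{equation}\label{costrules}
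KXK^\dagger\preceq q_j(K)\,\Psi_j(X),\qquad
q_{j+1}(U+R_jV)\le\frac{q_j(U)}{1-a_j}+\frac{q_j(V)}{a_j}.
\end{equation}
In particular,
\begin{equation}\label{twomoves}
q_{j+1}(A_jK)\le q_j(K),\qquad q_{j+1}(K)\le \frac{q_j(K)}{1-a_j}\le2q_j(K).
\end{equation}
\end{lema}
\begin{proof}
For every vector $v$ we have $\norm{X^{1/2}K^\dagger v}\le\sum_l|\zeta_l|\,\norm{X^{1/2}W_l^\dagger v}$, and Cauchy--Schwarz gives the first inequality. For the second, expand $U$ and $V$ optimally and divide their coefficients by $\sqrt{1-a_j}$ and $\sqrt{a_j}$, respectively.
\end{proof}

We also need a standard perturbation bound of Davis--Kahan type \cite[Ch.~VII]{bhatia1997}.

\begin{lema}\label{lemdk}
Let $Y$ and $Z$ be Hermitian operators on a finite-dimensional space, with no eigenvalue in $(\theta-g,\theta+g)$. Let $P_Y$ and $P_Z$ be their spectral projectors above $\theta$. Then, for every operator $X$,
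$$
\norm{P_YX-XP_Z}\le\norm{YX-XZ}/g .
$$
\end{lema}
\begin{proof}
After a common shift we may assume that $Y,Z\succeq0$ and $\theta\ge g$. For $X'=P_YXP_Z^\perp$ we have
$$
(\theta+g)\norm{X'}\le\norm{YX'}\le\norm{YX-XZ}+(\theta-g)\norm{X'},
$$
so $\norm{X'}\le\norm{YX-XZ}/(2g)$. Taking adjoints gives the same bound for $P_Y^\perp XP_Z$. The difference of these two operators is $P_YX-XP_Z$.
\end{proof}

Our first goal is to approximate the spectral projectors of $C_0$ at low cost. We begin with a Krylov-type construction of an almost invariant subspace.

\begin{lema}\label{lemkrylov}
Let $0<u\le1/2$ and $\beta=10/(\alpha u^2)$. There are an index $n<d^2$ and a subspace ${\cal W}\subset{\cal V}_n$ containing $I$, with orthogonal projector $\Pi$, such that
$$
q_n(K)\le\beta^n\norm{K}_2^2\quad(K\in{\cal W}),\qquad \norm{C_n\Pi-\Pi C_n}\le4u .
$$
\end{lema}
\begin{proof}
The cost bound holds for $n=0$ and ${\cal W}=\mathbb{C}I$. Suppose that it holds for some $n$ and a subspace ${\cal W}$ of dimension $n+1$, and put $Z=I+R_n$.

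Assume that some $K\in{\cal W}$ has $\norm{ZK}_2=1$ and that $V=(1-\Pi)ZK$ has $\norm{V}_2>u$. Then $\norm{K}_2\le1$. A unit vector of ${\cal W}\oplus\mathbb{C}V$ has the form
$$
U+\zeta V=(U+\zeta K-\zeta\,\Pi ZK)+R_n(\zeta K),\qquad U\in{\cal W},\quad\norm{U}_2\le1,\quad|\zeta|\le1/u .
$$
The first bracket lies in ${\cal W}$ and has norm at most $3/u$. By \eqref{costrules}, the unit vector has cost $q_{n+1}$ at most $\beta^n(18+1/\alpha)/u^2\le\beta^{n+1}$. We may therefore pass to $n+1$ and ${\cal W}\oplus\mathbb{C}V$.

The dimension cannot exceed $d^2$. Hence, for some $n<d^2$, we have $\norm{(1-\Pi)ZK}_2\le u\norm{ZK}_2$ for all $K\in{\cal W}$. The compression of $Z$ to ${\cal W}$ is positive definite, so every $Y\in{\cal W}$ equals $\Pi ZK$ for some $K\in{\cal W}$. Then $\norm{ZK}_2\le2\norm{Y}_2$ and
$$
\norm{K-Z^{-1}Y}_2\le\norm{ZK-Y}_2\le2u\norm{Y}_2 .
$$
Thus $\norm{C_n\Pi-\Pi C_n}=2\norm{(1-\Pi)Z^{-1}\Pi}\le4u$.
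\end{proof}

From now on we use two accuracy parameters, $\eta\in(0,1/6]$ and $\xi\in(0,\eta/2]$, and we set
\begin{equation}\label{params}
g=\frac{\eta}{4(d+1)},\qquad \kappa=\frac{\alpha g}{2},\qquad
\delta=\frac{g\,\kappa^{3/2}\,\eta\,\xi}{128\sqrt d\,M}.
\end{equation}

\begin{defi}
The sequence $(R_j,a_j)_{0\le j<M}$ is a slow block if $a_j\in[\alpha,1/2]$ for all $j$ and $\norm{C_{j+1}-C_j}\le\delta$ for $j<M-1$. Its duration is $s=2\sum_ja_j\in[2\alpha M,M]$.
\end{defi}

\begin{prop}\label{propproj}
Consider a slow block of duration $s$. Let $\theta\in[-1,1-\eta]$ be such that $C_0$ has no eigenvalue in $(\theta-2g,\theta+2g)$, and let $P$ be the spectral projector of $C_0$ above $\theta$. Then there is $K\in{\cal V}_M$ with
$$
\norm{K-P}\le\xi,\qquad q_M(K)\le e^{L-2\theta s},\qquad\text{where}\quad L=c_1\,d^3\eta^{-1}\log^2(M/\xi).
$$
\end{prop}

The point is that $\delta$ is only polynomially small, although errors can be amplified exponentially along the block. The proof shows that, at most steps, every direction is either very cheap or very expensive. At those steps the approximation can be renewed with almost no change.

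\begin{proof}
Put
$$
\nu_-=\frac{\eta}{4\sqrt d},\qquad \nu_+=\frac{2M}{\xi},\qquad h=\frac{2\nu_+}{\sqrt\kappa},\qquad\delta_1=\frac\delta g .
$$
Then $h\delta_1=\kappa\nu_-/8$, $h\delta_1\sqrt d\le1/2$ and $M\delta_1\le\xi/4$. Since $\norm{C_j-C_0}\le M\delta\le g$, no $C_j$ has an eigenvalue in $(\theta-g,\theta+g)$. Let $P_j$ be the spectral projector of $C_j$ above $\theta$, and set $P_M=P_{M-1}$. By Lemma \ref{lemdk}, $\norm{P_{j+1}-P_j}\le\delta_1$.

We have $A_j=\psi_j(C_j)$, where $\psi_j(x)=1+2a_jx/(1-x)$. On $[-1,1)$,
$$
(\log\psi_j)'(x)=\frac{2a_j}{(1-x)(1-(1-2a_j)x)}\ge\frac\alpha2,\qquad
\log\psi_j(x)\ge1-\frac1{\psi_j(x)}=\frac{2a_jx}{1-(1-2a_j)x}\ge2a_jx .
$$
Hence $\omega_j=\psi_j(\theta)$ satisfies
\begin{equation}\label{omega}
\tfrac12\le\omega_j\le1/\eta,\qquad \prod_{j<M}\omega_j\ge e^{\theta s}.
\end{equation}
Moreover, the eigenvalues of $A_j/\omega_j$ are at least $1+\kappa$ on the range of $P_j$, and lie in $(0,1]$ on the range of $P_j^\perp$.

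\emph{A sequence of norms.} Take $n$, $\Pi$ and $\beta$ from Lemma \ref{lemkrylov} with $u=\delta/4$. For $n\le j\le M$ define a norm on ${\cal V}_j$ by
$$
|K|_j^2=w_j\,q_j(K)+h^2\norm{P_j^\perp K}_2^2,
$$
with weights $w_j>0$ chosen recursively below. For $1\le l\le d^2$, let $\nu_{j,l}$ be the least $\nu$ such that $|K|_j\le\nu\norm{K}_2$ on some $l$-dimensional subspace of ${\cal V}_j$. We put $\nu_{j,l}=\infty$ if $l>\dim{\cal V}_j$. The finite numbers $\nu_{j,l}^2$ are the eigenvalues of the form $|\cdot|_j^2$.

Call a step $j\in\{n,\dots,M-1\}$ \emph{bad} if some $\nu_{j,l}$ lies in $(\nu_-,\nu_+]$, and \emph{good} otherwise. The weights are
$$
w_n=\frac1{4d\beta^n},\qquad
w_{j+1}=\begin{cases}\omega_j^2w_j&\text{if $j$ is good,}\\ w_j/4&\text{if $j$ is bad.}\end{cases}
$$
In both cases $w_{j+1}\le\omega_j^2w_j$.

\emph{Bad steps are few.} Suppose that $\nu_{j,l}\le\nu_+$, and put $\nu=\max\{\nu_{j,l},\nu_-\}$. Let $K$, with $\norm{K}_2=1$, belong to an $l$-dimensional subspace on which $|\cdot|_j\le\nu\norm{\cdot}_2$, and let $K'=A_jK/\omega_j$. Since $\norm{P_j^\perp K}_2^2\le\nu_+^2/h^2=\kappa/4$,
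$$
\norm{K'}_2\ge(1+\kappa)\norm{P_jK}_2\ge(1+\kappa)(1-\kappa/4)\ge1+\kappa/2 .
$$
By \eqref{twomoves}, $w_{j+1}q_{j+1}(K')\le w_jq_j(K)$. Also $\norm{P_{j+1}^\perp K'}_2\le\norm{P_j^\perp K}_2+\delta_1\norm{K'}_2$. Therefore
$$
|K'|_{j+1}\le\nu+h\delta_1\norm{K'}_2
\le\Big(\frac1{1+\kappa/2}+\frac\kappa8\Big)\nu\norm{K'}_2
\le\Big(1-\frac\kappa5\Big)\nu\norm{K'}_2 .
$$
Since $A_j$ is invertible, it preserves dimensions, and so
$$
\nu_{j+1,l}\le(1-\kappa/5)\max\{\nu_{j,l},\nu_-\}\qquad\text{whenever }\nu_{j,l}\le\nu_+ .
$$
Thus, once $\nu_{j,l}\le\nu_+$, it decreases geometrically until it is at most $\nu_-$, and it never exceeds $\nu_-$ again. The number $b$ of bad steps therefore satisfies
\begin{equation}\label{badcount}
b\le d^2\Big(1+\frac5\kappa\log\frac{\nu_+}{\nu_-}\Big).
\end{equation}

\emph{Construction of $K$.} Let $K_n=\Pi(P_n)$, so that $\norm{K_n}_2\le\sqrt d$. Since $\Pi(I)=I$, the difference $K_n-P_n$ is the image of $I$ under the commutator $\Pi P_n-P_n\Pi$. Lemmas \ref{lemdk} and \ref{lemkrylov} give
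$$
\norm{K_n-P_n}_2\le(4u/g)\sqrt d=\delta_1\sqrt d .
$$
Hence $h\norm{P_n^\perp K_n}_2\le1/2$. As $w_nq_n(K_n)\le1/4$, we obtain $|K_n|_n\le1$. We now define $K_{n+1},\dots,K_M$ without ever increasing the Frobenius norm.

At a bad step, set $K_{j+1}=K_j$. By \eqref{twomoves},
$$
|K_{j+1}|_{j+1}\le|K_j|_j+h\delta_1\sqrt d\le|K_j|_j+\tfrac12 .
$$
At a good step, let $K_{j+1}$ be the orthogonal projection of $K_j$ onto the span of the eigenvectors of $|\cdot|_j^2$ with eigenvalue at most $\nu_-^2$. All other eigenvalues exceed $\nu_+^2$, so
$$
\norm{K_{j+1}-K_j}_2\le|K_j|_j/\nu_+,\qquad |K_{j+1}|_j\le\nu_-\sqrt d=\eta/4 .
$$
Using \eqref{twomoves} and $\omega_j\le1/\eta$, we get
$$
|K_{j+1}|_{j+1}\le\frac{\sqrt2}{\eta}\,|K_{j+1}|_j+h\delta_1\sqrt d\le1 .
$$

It follows that $|K_j|_j$ is at most one plus half the number of consecutive bad steps just before $j$. In particular $|K_M|_M\le M$, and the sum of $|K_j|_j$ over the good steps is at most $M$. The matrix $K=K_M$ thus satisfies
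$$
\norm{K-P}\le\norm{K_M-K_n}_2+\norm{K_n-P_n}_2+\norm{P_n-P_0}
\le\frac M{\nu_+}+\delta_1\sqrt d+n\delta_1\le\xi .
$$
Finally, $q_M(K)\le M^2/w_M$, and \eqref{omega} gives $w_M\ge w_n(\eta/2)^{2(n+b)}e^{2\theta s}$. Hence
$$
q_M(K)\,e^{2\theta s}\le4dM^2\,\beta^{d^2}\,(2/\eta)^{2(d^2+b)} .
$$
The logarithms of $4dM^2$, $\beta$, $2/\eta$ and $\nu_+/\nu_-$ are all $O(\log(M/\xi))$, and $1/\kappa=O(d/\eta)$. Together with \eqref{badcount}, this gives the stated bound.
\end{proof}

We can now prove the main result of this section. The use of complex interpolation follows the idea of Sutter, Berta and Tomamichel's proof of the multivariate Golden--Thompson inequality \cite{sutter2017}. Here the matrix exponentials are replaced by combinations of approximate projectors, which are no longer unitary on the imaginary axis.

\begin{teo}[Growth]\label{teogrowth}
Let $T=mM$ with $m$ a positive integer, let $\mu=\alpha\eta/2$, and assume that
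\begin{equation}\label{sizes}
\xi\le\frac{\mu}{6\log(2T/\mu)},\qquad M\ge c_2\,d^3\eta^{-2}\log^2(M/\xi),
\end{equation}
where $c_2$ is a sufficiently large constant. Let $\sigma\in{\cal S}$, and let $X_0,\dots,X_T$ satisfy $X_0\succeq\lambda I\succ0$ and $X_{j+1}\succeq X_j/2$.

Divide the steps $0,\dots,T-1$ into $m$ consecutive blocks of length $M$. Call a block regular if there is a slow block $(R_j,a_j)$, indexed by its steps, such that
\begin{itemize}
\item[(i)] $X_{j+1}\succeq e^{-1/M}\Phi_j(X_j)$ at each of these steps;
\item[(ii)] $\tr(\sigma C_j)\ge6\eta$ at the first of them.
\end{itemize}
If at most $\alpha\eta m$ blocks are not regular, then $\norm{X_T}\ge\lambda e^{\mu T}$.
\end{teo}

\begin{proof}
We attach to the $i$th block an entire matrix function $\Theta_i(z)$ with $\Theta_i(0)=I$. If the block is not regular, we take $\Theta_i(z)=e^{-zM}I$.

For a regular block, let $s$ be its duration and $C$ its first Cayley transform. Put $\theta_0=-1$ and $J=\lfloor2/\eta\rfloor-1$. For $1\le l\le J$, the interval $(-1+(l-1)\eta,-1+l\eta)$ contains an open interval of length $\eta/(d+1)=4g$ free of eigenvalues of $C$. Let $\theta_l$ be the midpoint of the latter, so that $\theta_l\le1-\eta$. Let $Q_l$ be the spectral projector of $C$ above $\theta_l$, and let $\hat Q_l$ be its approximation from Proposition \ref{propproj}. The matrix
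$$
\hat C=\theta_0I+\sum_{l=1}^J(\theta_l-\theta_{l-1})Q_l
$$
is obtained by rounding each eigenvalue of $C$ down to one of the $\theta_l$. Hence $\hat C\succeq C-3\eta I$ and $\norm{\hat C}\le1$. Define
\begin{align}
\Theta_i(z)&=e^{-zs}I+\sum_{l=1}^J\big(e^{zs\theta_l}-e^{zs\theta_{l-1}}\big)\hat Q_l\label{theta1}\\
&=e^{zs\hat C}+\sum_{l=1}^J\big(e^{zs\theta_l}-e^{zs\theta_{l-1}}\big)(\hat Q_l-Q_l).\label{theta2}
\end{align}
Let $\Theta(z)=\Theta_m(z)\cdots\Theta_1(z)$ and $\varphi(z)=\tr(\sigma\Theta(z))$. The function $\varphi$ is entire and bounded on the strip $0\le\re z\le1$, and $|\varphi(z)|\le\norm{\Theta(z)}$.

\emph{The line $\re z=1$.} On a regular block, \eqref{twomoves} gives $q_M(I)\le\prod_j(1-a_j)^{-1}\le e^s$. Since $\sqrt{q_M}$ is a norm, \eqref{theta1} and Proposition \ref{propproj} yield
$$
\sqrt{q_M(\Theta_i(z))}\le1+2Je^{L/2}\le(4/\eta)\,e^{L/2}.
$$
For $c_2$ large enough, \eqref{sizes} implies $16\eta^{-2}e^{L+1}\le e^{\mu M/2}$. Lemma \ref{lemcost} and (i) then give
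$$
\Theta_i(z)X_{(i-1)M}\Theta_i(z)^\dagger\preceq e^{\mu M/2}X_{iM}.
$$
The same holds on the other blocks, because $e^{-2M}\le2^{-M}$. By induction, $\lambda\,\Theta(z)\Theta(z)^\dagger\preceq e^{\mu T/2}X_T$, and so
$$
|\varphi(z)|\le e^Y,\qquad Y=\frac{\mu T}4+\frac12\log\frac{\norm{X_T}}{\lambda}.
$$

\emph{The line $\re z=0$.} Here the first term of \eqref{theta2} is unitary, and the sum has norm at most $2\xi M|z|$. Hence $|\varphi(z)|\le e^{2\xi T|z|}$.

\emph{Interpolation.} For $z=x+\mathrm{i}y$ in the strip,
$$
\re(z\log z)=x\log|z|-y\arg z\le\tfrac12\log(1+y^2)-y\arctan y\le0,
$$
and $\re(z\log z)=-\pi|y|/2$ when $x=0$. Consequently the function
$$
\varphi(z)\exp\Big(\frac{4\xi T}\pi\,z\log z-Yz\Big)
$$
is bounded and continuous on the closed strip, analytic inside, and of modulus at most one on both edges. By the maximum principle for a strip \cite[Theorem 12.8]{rudin1987}, its modulus is at most one throughout. At the point $z_0=\mu/(2T)$, this and \eqref{sizes} give
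\begin{equation}\label{upper}
\log|\varphi(z_0)|\le z_0\Big(Y+\frac{4\xi T}{\pi}\log\frac1{z_0}\Big)\le z_0\Big(Y+\frac{\mu T}4\Big).
\end{equation}

\emph{Expansion at zero.} On a regular block, \eqref{theta2} and (ii) give
$$
\re\tr(\sigma\Theta_i'(0))\ge s(6\eta-3\eta-2\xi)\ge4\alpha\eta M .
$$
On any other block this quantity equals $-M$. Summing over the blocks,
$$
\re\varphi'(0)\ge T\big(4\alpha\eta(1-\alpha\eta)-\alpha\eta\big)\ge4\mu T .
$$
For $n\ge1$, the function $x^n$ has total variation $2$ on $[-1,1]$. By \eqref{theta2}, the $n$th derivative of $\Theta_i$ at zero thus has norm at most $(1+2\xi)M^n\le(2M)^n$, and this bound also holds for $e^{-zM}I$. The Taylor coefficients of $\varphi$ are therefore bounded in modulus by those of $e^{2Tz}$. It follows that
$$
\re\varphi(z_0)\ge1+4\mu Tz_0-(e^\mu-1-\mu)\ge1+\mu^2,
$$
so $\log|\varphi(z_0)|\ge\mu^2/2=z_0\mu T$. Comparing with \eqref{upper} gives $Y\ge3\mu T/4$, which is the assertion.
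\end{proof}

\section{Complexity of the damped $R\rho R$}\label{main}

We now check that the iterates \eqref{damped} satisfy the hypotheses of Theorem \ref{teogrowth} while they are suboptimal. In the following lemmas $\rho$ is any state with finite $F(\rho)$. We write
$$
\Delta=\tr(R\tilde D),\qquad x_i=\frac{p_i(\tilde\rho)}{p_i(\rho)}-1\ge-1,\qquad C(\rho)=I-2(I+R(\rho))^{-1}.
$$
Thus $\Delta=\sum_if_ix_i$ is the slope of $F$ along the chord. The first lemma shows that this slope controls the relative change of all the probabilities.

\begin{lema}\label{lemslope}
We have $0\le1-1/r\le\Delta$ and
$$
\sum_if_ix_i^2\le\Delta\big(2+\sqrt{N\Delta}\big)^2 .
$$
If $\rho\succ0$ and $\Delta=0$, then $\rho$ is an ML estimate.
\end{lema}
\begin{proof}
Put $H=R-I$. Then $\tr(H\rho)=0$ and $r=1+v$, where $v=\tr(H\rho H)\ge0$. Let
$$
b_i=\frac{\re\tr(E_iH\rho)}{p_i(\rho)},\qquad y_i=\frac{\tr(E_iH\rho H)}{p_i(\rho)},\qquad\bar y=\sum_if_iy_i .
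$$
Cauchy--Schwarz, applied to $E_i^{1/2}H\rho^{1/2}$ and $E_i^{1/2}\rho^{1/2}$ as in \cite{braunstein1994}, gives $b_i^2\le y_i$. Expanding $R\rho R$, we find
$$
rx_i=2b_i+y_i-v .
$$
Since $\sum_if_ib_i=\tr(RH\rho)=v$, averaging gives $r\Delta=v+\bar y$. In particular $\Delta\ge v/r=1-1/r$.

Next, $y_i\le N\bar y$, so $\sum_if_iy_i^2\le N\bar y^2$. By the triangle inequality,
$$
r\Big(\sum_if_ix_i^2\Big)^{1/2}\le2\sqrt{\bar y}+\sqrt N\,\bar y+v\le2\sqrt{r\Delta}+\sqrt N\,r\Delta .
$$
Dividing by $r\ge1$ proves the second claim. Finally, $\Delta=0$ forces $v=0$, which for $\rho\succ0$ means $R=I$.
\end{proof}

\begin{lema}\label{lemarmijo}
Let $\gamma\in(0,1/2]$, and let $a$ be the first of the numbers $\frac12,\frac14,\frac18,\dots$ that satisfies the Armijo condition
\begin{equation}\label{armijo}
F(\rho+a\tilde D)\ge F(\rho)+\gamma a\Delta .
\end{equation}
Such a number exists, and with $\alpha=\gamma/36$ it satisfies
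\begin{equation}\label{gain}
F(\rho+a\tilde D)-F(\rho)\ge\alpha\min\{\Delta,1/N\}.
\end{equation}
\end{lema}
\begin{proof}
Put $\Lambda=(2+\sqrt{N\Delta})^2\le9\max\{1,N\Delta\}$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, Lemma \ref{lemslope} gives
$$
F(\rho+a\tilde D)-F(\rho)=\sum_if_i\log(1+ax_i)\ge a\Delta(1-a\Lambda)\qquad(0<a\le\tfrac12).
$$
Thus \eqref{armijo} holds whenever $a\le1/(2\Lambda)$. The halving stops at some $a\ge1/(4\Lambda)$, and the increase is at least $\gamma\Delta/(4\Lambda)$.
\end{proof}

In particular, an exact line search on $[0,1/2]$ satisfies \eqref{gain} with $\alpha=1/72$. The next lemma says that a small slope makes the gradient change slowly.

\begin{lema}\label{lemslow}
If $\Delta\le1/N$ and $0\le a\le1/2$, then $\norm{C(\rho+a\tilde D)-C(\rho)}\le2\sqrt{N\Delta}$.
\end{lema}
\begin{proof}
Let $\zeta=3\sqrt{N\Delta}$. By Lemma \ref{lemslope}, $f_ix_i^2\le9\Delta$, so $|x_i|\le\zeta$ and $|\log(1+ax_i)|\le2a|x_i|\le\zeta$. Hence
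$$
e^{-\zeta}R(\rho)\preceq R(\rho+a\tilde D)\preceq e^{\zeta}R(\rho).
$$
The function $1-2/(1+x)=\tanh(\frac12\log x)$ is operator monotone on $[0,\infty)$, and it changes by at most $\zeta/2$ when $x$ is multiplied by $e^{\pm\zeta}$. The norm in question is therefore at most $\zeta/2$.
\end{proof}

The last lemma supplies the fixed state $\sigma$. It is a bounded matrix analogue of the Jensen inequality used in the analysis of Cover's algorithm \cite{cover1984}; compare \cite[Lemma 1]{lin2021}.

\begin{lema}\label{lembias}
If $\sigma$ is an ML estimate, then
$$
\tr(\sigma C(\rho))\ge\frac1{12}\min\{F^*-F(\rho),\,1/N\}.
$$
\end{lema}
\begin{proof}
For $i\ge1$, put $u_i=p_i(\rho)/p_i(\sigma)$, $V_i=f_iE_i/p_i(\sigma)$ and $e_i=1+1/u_i$. Put also $V_0=I-R(\sigma)\succeq0$ and $e_0=1$. Then $\sum_{i\ge0}V_i=I$ and $\sum_{i\ge0}e_iV_i=I+R(\rho)$. Taking a Schur complement in
$$
\sum_{i\ge0}\begin{pmatrix}e_i&1\\1&1/e_i\end{pmatrix}\otimes V_i\succeq0
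$$
gives $(I+R(\rho))^{-1}\preceq\sum_{i\ge0}V_i/e_i$. Since $\tr(\sigma V_0)=0$ and $\tr(\sigma V_i)=f_i$ for $i\ge1$,
\begin{equation}\label{bias}
\tr(\sigma C(\rho))\ge\sum_if_i\frac{1-u_i}{1+u_i}
=\frac12\sum_if_i(1-u_i)+\frac12\sum_if_i\frac{(1-u_i)^2}{1+u_i}.
\end{equation}
The first sum on the right equals $1-\tr(R(\sigma)\rho)\ge0$. If some $u_i\le1/2$, the second sum is at least $1/(6N)$, and we are done. Otherwise, for every $i$,
$$
-\log u_i\le\frac1{u_i}-1=(1-u_i)+\frac{(1-u_i)^2}{u_i}\le(1-u_i)+3\,\frac{(1-u_i)^2}{1+u_i}.
$$
Then $F^*-F(\rho)=-\sum_if_i\log u_i$ is at most six times the right side of \eqref{bias}.
\end{proof}

We can now state the algorithm and its complexity. \\
\ \\
{\bf Algorithm~1} \\
\ \\
{\bf Step 0.} Choose a positive definite state $\rho^0$ and $\gamma\in(0,1/2]$. Put $k=0$. \\
\ \\
{\bf Step 1.} Compute $R(\rho^k)$, the chord $\tilde D^k$ and the slope $\Delta_k=\tr(R(\rho^k)\tilde D^k)$. Put $a=1/2$. \\
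\ \\
{\bf Step 2.} While $F(\rho^k+a\tilde D^k)<F(\rho^k)+\gamma a\Delta_k$, replace $a$ by $a/2$. \\
\ \\
{\bf Step 3.} Put $a_k=a$ and $\rho^{k+1}=\rho^k+a_k\tilde D^k$. Increase $k$ by one and return to Step 1. \\

\begin{teo}\label{mainteo}
Let $\{\rho^k\}$ be generated by Algorithm~1, or by \eqref{damped} with any steps that satisfy \eqref{gain} for a fixed $\alpha\in(0,1/2]$. Suppose that $\rho^0\succeq\lambda I\succ0$ and $0<\eps\le1/N$, and put
$$
\Xi=N\,d^{15}\,\eps^{-16}\log(1/\lambda).
$$
There is a constant $c$, depending only on $\alpha$ (on $\gamma$, for Algorithm~1), such that
$$
F^*-F(\rho^k)\le\eps\qquad\text{for all}\quad k\ge c\,\Xi\log^8\Xi .
$$
In particular, every limit point of $\{\rho^k\}$ is an ML estimate. If the ML estimate is unique, the sequence converges to it.
\end{teo}

\begin{proof}
The iterates satisfy $\rho^{j+1}\succeq\rho^j/2$, so they are positive definite, and $F(\rho^j)$ is nondecreasing. Let $\sigma$ be an ML estimate. Since $\rho^0\succeq\lambda\sigma$,
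\begin{equation}\label{budget}
F^*-F(\rho^0)\le\log(1/\lambda).
\end{equation}
Suppose that $F^*-F(\rho^k)>\eps$ for some $k\ge1$. Choose
$$
\eta=\frac\eps{72},\qquad\mu=\frac{\alpha\eta}2,\qquad\ell=\log\frac{2k}\mu,\qquad\xi=\frac\mu{6\ell},\qquad
M=\big\lceil9c_2\,d^3\eta^{-2}\ell^2\big\rceil .
$$
We claim that
\begin{equation}\label{claim}
k\le c_3\,\Xi\,\ell^8 .
\end{equation}
This is clear if $k<M$. Otherwise, let $m=\lfloor k/M\rfloor$ and $T=mM$, so that $k/2\le T\le k$. We have $\log(M/\xi)\le\ell+\log(3\ell)\le3\ell$, so both conditions in \eqref{sizes} hold. Take $\delta$ from \eqref{params} and put $\tau=\delta^2/(4N)$. Note that $\tau\le1/N$ and $\tau\le1/(2M)$.

Set $X_j=\rho^j$ and $R_j=R(\rho^j)$, and consider a block on which $\Delta_j\le\tau$ at every step. By Lemma \ref{lemslope}, $\Delta_j>0$. By \eqref{gain} and concavity,
$$
\alpha\Delta_j\le F(\rho^{j+1})-F(\rho^j)\le a_j\Delta_j,
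$$
so $a_j\ge\alpha$. Lemma \ref{lemslow} gives $\norm{C_{j+1}-C_j}\le\delta$. Thus the block is slow. With $r_j=\tr(R_j\rho^jR_j)$, Lemma \ref{lemslope} also gives
$$
\rho^{j+1}\succeq r_j^{-1}\Phi_j(\rho^j)\succeq(1-\tau)\Phi_j(\rho^j)\succeq e^{-1/M}\Phi_j(\rho^j).
$$
Finally, Lemma \ref{lembias} gives $\tr(\sigma C_j)\ge\eps/12=6\eta$. The block is therefore regular.

Every other block contains a step that increases $F$ by at least $\alpha\tau$. By \eqref{budget}, there are at most $\log(1/\lambda)/(\alpha\tau)$ such blocks. If this bound is at most $\alpha\eta m$, Theorem \ref{teogrowth} gives
$$
1\ge\norm{\rho^T}\ge\lambda e^{\mu k/2}.
$$
Then $k\le2\mu^{-1}\log(1/\lambda)$, and \eqref{claim} holds. In the remaining case,
$$
k\le2mM\le\frac{2M\log(1/\lambda)}{\alpha^2\eta\tau}=\frac{8NM\log(1/\lambda)}{\alpha^2\eta\,\delta^2}.
$$
By \eqref{params}, $\delta^{-2}=O(d^6M^2\ell^2\eta^{-9})$, while $M^3=O(d^9\ell^6\eta^{-6})$. This again gives \eqref{claim}.

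Since $1/\mu=O(\Xi)$, inequality \eqref{claim} reads $k=O(\Xi\log^8(k\Xi))$, which implies $k<c\,\Xi\log^8\Xi$ for a suitable $c$. The statements on limit points follow from the compactness of ${\cal S}$ and the continuity of $F:{\cal S}\to[-\infty,\infty)$.
\end{proof}

The theorem extends to every chord of the arc that starts at $\rho$.

\begin{coro}
Fix $t>0$, and run Algorithm~1 with $\tilde D^k$ replaced by $G_t(\rho^k)-\rho^k$. Then $F^*-F(\rho^k)\le\eps$ after a number of iterations polynomial in $d$, $N$, $1/\eps$, $\log(1/\lambda)$ and $t+1/t$.
\end{coro}
\begin{proof}
Put $w=t/(1+t)$. Consider the data with elements $wE_i$ and frequencies $wf_i$, together with one further element $(1-w)I$ of frequency $1-w$. On ${\cal S}$ its log-likelihood is $wF$ plus a constant, and its gradient is $(I+tR)/(1+t)$. Its $R\rho R$ update is therefore $G_t(\rho)$, and its Armijo test is equivalent to the one for $F$. Apply Theorem \ref{mainteo} to these data, with $N'=\max\{N/w,1+t\}$ and accuracy $\min\{w\eps,1/N'\}$.
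\end{proof}

\section{Illustrative examples}\label{examples}

We give three qubit examples, all computed exactly.

The first is the cycle of \cite{rehacek2007}, which is also treated in \cite{goncalves2014}. The elements are $\ket0\bra0$ and $\ket1\bra1$, with frequencies $1/3$ and $2/3$. On states $\diag(p,1-p)$, the $R\rho R$ map is $p\mapsto(1-p)/(1+3p)$, and it exchanges $1/2$ and $1/5$. The damped step with $a=1/2$ sends $p$ to the number $p'$ given by
$$
p'-\frac13=\frac{3}{2(1+3p)}\Big(p-\frac13\Big)^2 .
$$
For $1/3<p\le1/2$ we have $1/3<p'<p$, and $F$ increases by
$$
\int_{p'}^p\frac{x-1/3}{x(1-x)}\,dx\ge\frac{(p-p')(p-1/3)}{2p(1-p)}=\frac{a\Delta}2 .
$$
Algorithm~1 therefore always accepts its first trial. From $I/2$ it produces $p=1/2,\ 7/20,\ 547/1640,\dots$, which converges quadratically to $1/3$.

The second example concerns singular starting points. Let $\rho^0=\ket\psi\bra\psi$ be a pure qubit state with finite log-likelihood and $R\ket\psi\ne\ket\psi$. All diluted iterates are pure, so they cannot approach a mixed estimate, as observed in \cite{oberender2025}. On the other hand, $\bra\psi R\ket\psi=1$ shows that $R\ket\psi$ is not a multiple of $\ket\psi$. The first damped iterate is thus positive definite, and Theorem \ref{mainteo} applies from there on.

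The third example shows that Theorem \ref{teogrowth} becomes false if $\Phi_j(X)$ is replaced by the diluted step $A_jXA_j$. Take $a_j=1/2$, $\sigma=\ket0\bra0$ and $R=\diag(2,0)$, so that $A=\diag(3/2,1/2)$ and $\tr(\sigma C)=1/3$. Consider the rotation
$$
\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix}
=\begin{pmatrix}3&-2\\1/2&0\end{pmatrix}\begin{pmatrix}2&0\\3&1/2\end{pmatrix}.
$$
Each factor has distinct positive eigenvalues. It is therefore a product of two positive definite matrices, because $V\Lambda V^{-1}=(VV^\dagger)\big((V^{-1})^\dagger\Lambda V^{-1}\big)$. After scaling, we obtain four matrices of the form $(I+R_j)/2$, with $R_j\succeq0$, whose product is $\chi\Omega$ for some $\chi>0$.

Now use $R$ for $n$ steps, then these four matrices, and then $R$ for $n$ more steps. The four exceptional steps meet at most two blocks. Nevertheless,
$$
A^n(\chi\Omega)A^n=\chi\,(3/4)^n\,\Omega,
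$$
so the diluted product tends to zero as $n\to\infty$. With the same matrices and $X_0=I$, the damped recursion gives $\bra0X_{2n+4}\ket0\ge(5/2)^{2n}/16$. A congruence can rotate a growing component entirely into a decaying direction, whereas a damped step leaves at least half of it in place. The matrices in this example are prescribed, and are not the gradients of a data set.

\section{Final remarks}\label{final}

Searching along the chord of the diluted path gives an $R\rho R$ method that attains the maximum likelihood, to any given accuracy, in polynomially many iterations. The method uses only matrix products and a scalar line search, and it does not need to know $N$ or $\eps$. The bound is for exact arithmetic, and it concerns the damped iteration only.

We have not optimized the exponents, and we do not expect them to describe practical performance. Most of the loss comes from the block length and the tolerance $\delta$ in Proposition \ref{propproj}. We leave open the true worst-case exponents, and whether the dependence on $N$ can be removed when $\eps>1/N$.

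\end{document}
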